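# Ensemble Variance as a Bonus Oracle for Reward-Free Exploration with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient exploration with general function approximation measures uncertainty by a supremum over pairs of functions, supplied by a *bonus oracle*. Implementations use the variance of an ensemble instead. We ask when this substitution is sound. If the members fit the data under priors or regularizers chosen in advance, it can cost superpolynomially many episodes. We then add one operation to exponential weights, a *repulsion step*, and show that the resulting variance is a valid uncertainty measure for every class with generalized eluder dimension $d$ and covering number $N$. Up to a vanishing term, the error of the ensemble mean is at most $O(\sqrt d)$ standard deviations at every input, while the variances at the visited inputs sum to $O(\log N)$. On some classes no ensemble variance is within a constant factor of the oracle. Ours nevertheless obeys the oracle's potential bound up to a constant. Used as an intrinsic reward, it gives reward-free exploration with $\tilde O(H^2d\log N/\epsilon^2)$ episodes to leading order.

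## 1 Introduction

In reward-free exploration (Jin et al., 2020), an agent collects data before it is told its task. It is usually steered by an intrinsic reward that is large wherever the data leave its predictions undetermined. For a function class $\mathcal F$, a standard measure of this uncertainty is

$$
D_k^2(z)=\sup_{f,f'\in\mathcal F}\frac{(f(z)-f'(z))^2}{\sum_{i<k}(f(z_i)-f'(z_i))^2/\sigma_i^2+\lambda},\tag{1}
$$

where the $z_i$ are past state-action pairs and the $\sigma_i$ are regression weights. The generalized eluder dimension bounds the sum of $D_k^2(z_k)/\sigma_k^2$ over the rounds.

Zhang et al. (2024) build their algorithm GFA-RFE around an oracle that approximates (1) within a constant factor. The oracle supplies the intrinsic reward, the bonus and part of the weights. In their experiments, following Ye et al. (2023), all three roles are played by the variance of an ensemble whose members differ in initialization and minibatches.

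For linear functions the two quantities essentially agree, since (1) is then comparable to a Gaussian posterior variance. A general class has no such identity. The supremum in (1) may be attained by one exceptional function, which an average does not notice. This leads to the following question:

> *Can the variance of an ensemble do the work of the bonus oracle for every class of small generalized eluder dimension?*

It can, provided that the members are pushed apart at points where their variance is too small. Our contributions are as follows.

- We propose **Repel**, which is exponential weights with a repulsion step. For every class, its variance bounds its error at all inputs with multiplier $O(d)$, and its cumulative variance is $O(\log N)$. Only $O(d\log N)$ repulsion steps are made in total. To our knowledge, such a pair of guarantees had been proved under linear or kernel structure and was otherwise assumed (Table 1).
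- Run without labels, Repel gives a variance that dominates (1) and has potential $O(d)$ on every data sequence. This holds even though a pointwise overestimate by a factor $\tilde\Omega(d)$ is unavoidable on some classes.
- The sample variance of finitely many members gives reward-free exploration at the leading-order rate that Zhang et al. (2024) state for the oracle.
- The repulsion step cannot be dropped. On problems with $S$ states that our algorithm solves in $\mathrm{polylog}(S)$ episodes, ensembles with fixed priors or regularizers need $S^{\Omega(1)}$ members or episodes.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ and $\tilde\Omega$ also hide logarithmic factors. Inequalities between functions hold pointwise.

## 2 Related Work

**Table 1.** Guarantees for exploration driven by a variance or an ensemble.

| Work | Class | Source of optimism | Validity |
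|---|---|---|---|
| Srinivas et al. (2010); Abbasi-Yadkori et al. (2011) | kernel, linear | Gaussian posterior variance | proved |
| Ash et al. (2022) | linear | ensemble of noise regressors | proved |
| Curi et al. (2020) | general | model variance | assumed; holds for Gaussian processes |
| Ishfaq et al. (2021) | general | perturbed least squares | assumed; holds for linear classes |
| Zhang et al. (2024) | general | oracle; ensemble in experiments | oracle analyzed only |
| **This work** | general | ensemble variance | proved |

**Exploration with general function approximation.** The eluder dimension is due to Russo and Van Roy (2013). Wang et al. (2020) and Kong et al. (2021) construct bonuses by subsampling the data and taking a supremum over function pairs. Agarwal et al. (2023) introduce the weighted dimension and a bonus oracle. The nonlinear design of Agarwal et al. (2024) is a distribution over inputs that controls every function. We need the transposed object, a distribution over functions that controls every input, and we must maintain it online.

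**Reward-free exploration.** Wagenmaker et al. (2022) and Hu et al. (2023) treat linear MDPs. Kong et al. (2021), Chen et al. (2022) and Zhang et al. (2024) treat general classes. From Hu et al. and Zhang et al. we take truncated intrinsic values and regression weights that grow with those values.

**Ensembles and posteriors.** Ensembles are a common tool for exploration (Osband et al., 2018; Pathak et al., 2019). Recent analyses include Cassel and Rosenberg (2026) on data-partitioning ensembles and Wahab et al. (2026) on first-visit optimism. The closest formulation to ours is that of Curi et al. (2020), whose regret bound assumes a calibrated model and depends on its cumulative variance. We construct a model with both properties.

Repulsion between members has been proposed for deep ensembles (D'Angelo and Fortuin, 2021). Zhang (2022) shows that ordinary posterior sampling can explore too little and corrects it with a term favoring high rewards, whereas our correction involves no reward. Our count of repulsion steps follows the reweighting argument of Clarkson (1995).

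## 3 Problem Setup

### 3.1 Episodic MDPs and Reward-Free Exploration

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, initial distribution $\mu$ and kernels $\mathbb P_h$. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s')$. A reward $r=\{r_h\}$ is nonnegative and totals at most $1$ along any trajectory from any state and stage. The value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ therefore lie in $[0,1]$.

The agent explores for $K$ episodes without rewards. It then receives an arbitrary reward, chosen independently of the data, and outputs a policy $\hat\pi$. Its suboptimality is $\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^{\hat\pi}(s)]$.

### 3.2 General Function Approximation

The classes $\mathcal F$ and $\mathcal F_h$ consist of functions $\mathcal Z\to[0,1]$.

**Assumption 3.1.** For every $h$ and every $V:\mathcal S\to[0,1]$, we have $\mathbb P_hV\in\mathcal F_h$.

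This is the zero-reward, first-moment part of the completeness assumption of Zhang et al. (2024).

Throughout, $\lambda\ge1$ and $\sigma_i\ge1$. We write $\|g\|_k^2=\sum_{i<k}g(z_i)^2/\sigma_i^2$.

**Definition 3.2 (Dimension).** Let $\dim_K(\mathcal F)=\sup_{z_1,\dots,z_K}\sum_{k\le K}D_k^2(z_k)$, with all $\sigma_i=1$ in (1).

This is at most the generalized eluder dimension $\dim_{\alpha,K}(\mathcal F)$ of Agarwal et al. (2023) for every $\alpha\le1$, because the latter also maximizes over weights $\sigma_i\ge\alpha$. It is nonincreasing in $\lambda$. We let $d$ be a positive integer that bounds $\dim_K$ for the classes in use, and we set

$$
\kappa=162d,\qquad \eta^2=10d\lambda/K.
$$

**Definition 3.3 (Nets).** A *net* of $\mathcal F$ is a finite class $\mathcal C$ of $[0,1]$-valued functions with two properties: each $f\in\mathcal F$ is uniformly within $1/K$ of a member, and $\dim_K(\mathcal C)\le\dim_K(\mathcal F)$. We let $N$ bound $|\mathcal C|$, and we let $M$ bound the number of distinct vectors $(f(z))_{f\in\mathcal C}$ as $z$ ranges over $\mathcal Z$.

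Any $1/K$-cover contained in $\mathcal F$ is a net, and $M\le|\mathcal Z|$. Suppose that $\mathcal Z$ also has a $1/(2K)$-cover in the metric $\sup_f|f(z)-f(z')|$, as in Wang et al. (2020). Rounding the arguments of a $1/(2K)$-cover of $\mathcal F$ then gives a net whose $M$ is at most the size of the cover of $\mathcal Z$.

Finally, the *difference class* of $\mathcal C$ is

$$
\mathrm{Diff}(\mathcal C)=\{2^{-j}(f-f'):f,f'\in\mathcal C,\ j\in\mathbb Z,\ 0\le j\le\log_2K\}.
$$

It has at most $N^2K$ elements.

## 4 Algorithm

### 4.1 The Ensemble: Exponential Weights with Repulsion

Repel keeps a confidence set $\mathcal G_k$ inside a finite class $\mathcal G$, and a distribution $\rho$ on that set. For the current $\rho$, define the mean, variance and radius

$$
\bar g(z)=\mathbb E_{g\sim\rho}\,g(z),\qquad v(z)=\mathrm{Var}_{g\sim\rho}\,g(z),\qquad W(z)=\max_{g\in\mathcal G_k}|g(z)-\bar g(z)|.
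$$

> **Algorithm 1: Repel$(\mathcal G)$**
>
> Set $\mathcal G_1=\mathcal G$ and let $\rho$ be uniform. For $k=1,\dots,K$:
>
> 1. *Repel.* While some $x\in\mathcal Z$ has $W(x)^2>\kappa v(x)+4\eta^2$, and fewer than $4\kappa\lambda$ repulsion steps have been made in total, update
> $$\rho(g)\ \propto\ \rho(g)\Big(1+\frac{(g(x)-\bar g(x))^2}{W(x)^2}\Big).$$
> 2. *Report.* Output $\rho_k=\rho$, its statistics $\bar g_k,v_k,W_k$, and the bonus $b_k=\sqrt{\kappa v_k+4\eta^2}$.
> 3. *Fit.* Receive $(z_k,\sigma_k,y_k)$ and put $\ell_k(g)=(g(z_k)-y_k)^2/(4\sigma_k^2)$. Let $\mathcal G_{k+1}$ contain those $g\in\mathcal G_k$ whose loss $\sum_{i\le k}\ell_i(g)$ is within $\lambda$ of the minimum over $\mathcal G_k$. Set $\rho\propto\rho_ke^{-\ell_k}$ on $\mathcal G_{k+1}$.

A repulsion step favors the functions that dissent at $x$, and $x$ need never have been visited. The cap on the number of steps only ensures termination. We show that it is not reached.

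Repulsion could in principle keep undoing the fit. The analysis rules this out by exhibiting, in hindsight, $O(d)$ functions that account for the uncertainty at all points in all rounds. Each repulsion step multiplies the product of their probabilities by a constant greater than one, and fitting lowers this product only by a bounded amount.

For a finite ensemble, draw an even number $n$ of independent members from $\rho_k$. With $\hat v_k$ their unbiased sample variance, put

$$
\hat b_k=\sqrt{2(\kappa\hat v_k+4\eta^2)}.\tag{2}
$$

### 4.2 Exploration Phase: Ensemble Deviation as Intrinsic Reward

Let $\mathcal C_h$ be a net of $\mathcal F_h$. Regression targets change between episodes, so we run Repel on $\mathrm{Diff}(\mathcal C_h)$ with all labels equal to zero. A member is then a pair of functions trained to agree on the data, much as in random network distillation (Burda et al., 2019).

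Write $z_h^i=(s_h^i,a_h^i)$ and

$$
\mathrm{Fit}_{k,h}(V)\in\arg\min_{f\in\mathcal C_h}\sum_{i<k}\big(f(z_h^i)-V(s_{h+1}^i)\big)^2/\sigma_{i,h}^2 .
$$

The parameters are

$$
\iota=\log\frac{4NKH}{\delta},\quad\lambda=11\iota,\quad n=2\Big\lceil36\kappa\log\frac{8MKH}{\delta}\Big\rceil,\quad\gamma=7\sqrt\kappa,\quad\Lambda=24\gamma n.
$$

> **Algorithm 2: Repel-RFE, exploration phase**
>
> Start one copy of Repel$(\mathrm{Diff}(\mathcal C_h))$ for each $h$. For $k=1,\dots,K$:
>
> 1. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, draw $n$ members from $\rho_{k,h}$, compute $\hat b_{k,h}$ by (2), and set
> $$r_{k,h}=2\hat b_{k,h},\qquad Q_{k,h}=\min\{1,\mathrm{Fit}_{k,h}(V_{k,h+1})+2r_{k,h}\},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$
> 2. Play one episode greedily with respect to $Q_{k,h}$. At stage $h$, set $\sigma_{k,h}^2=1+\Lambda Q_{k,h}(z_h^k)$ and pass $(z_h^k,\sigma_{k,h},0)$ to copy $h$.

One copy of $r_{k,h}$ in $Q_{k,h}$ is the intrinsic reward, and the other is the bonus.

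### 4.3 Planning Phase: Weighted Regression without a Bonus

Given $r$, set $\hat V_{H+1}=0$. For $h=H,\dots,1$, set

$$
\hat Q_h=\min\{1,r_h+\mathrm{Fit}_{K+1,h}(\hat V_{h+1})\},\qquad\hat V_h=\max_a\hat Q_h(\cdot,a).
$$

The output $\hat\pi$ is greedy with respect to $\hat Q$.

## 5 Theoretical Results

We begin with ordinary online regression.

**Theorem 5.1 (A calibrated ensemble).** Let $\mathcal C$ be a net of $\mathcal F$, let $\delta\in(0,1)$, and let $\lambda\ge\log(4N/\delta)$. Suppose that $y_k=f^*(z_k)+\xi_k$ with $f^*\in\mathcal F$. The pairs $(z_k,\sigma_k)$ may be chosen adaptively, and $\xi_k$ is conditionally centered and $\sigma_k$-sub-Gaussian. With probability at least $1-\delta$, Repel$(\mathcal C)$ satisfies:

1. $|\bar g_k(z)-f^*(z)|\le\sqrt{\kappa v_k(z)+4\eta^2}+1/K$ for all $k\le K$ and all $z\in\mathcal Z$;
2. $\sum_{k\le K}v_k(z_k)/\sigma_k^2\le54\lambda$;
3. at most $3\kappa\lambda$ repulsion steps are made.

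**Remark 5.2.** The two complexity measures have exchanged their usual roles. Ordinarily the squared error is $O(\log N)$ times $D_k^2$, and the terms $D_k^2$ sum to $d$. Here the squared error is $O(d)$ times the variance, and the variances sum to $O(\log N)$.

The product $d\log N$ cannot be improved in general, apart from logarithms. Optimism with a valid bonus has regret $O((K\sum_kb_k^2(z_k))^{1/2})$, and $d$-dimensional linear bandits force regret $\Omega(d\sqrt K)$ (Dani et al., 2008).

The label-free version replaces the oracle, and its guarantee is deterministic.

**Theorem 5.3 (An amortized bonus oracle).** Let $\mathcal F$ be finite and $\lambda\ge\log(|\mathcal F|^2K)$. Run Repel$(\mathrm{Diff}(\mathcal F))$ with zero labels, and put $\overline D_k^2=b_k^2/\lambda$. For every sequence $(z_k,\sigma_k)$,

$$
D_k^2\le\overline D_k^2\le5\kappa D_k^2+\frac{40d}K,\qquad\sum_{k\le K}\frac{\overline D_k^2(z_k)}{\sigma_k^2}\le55\kappa=O(d).
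$$

The pointwise comparison alone would bound the sum by $O(d^2)$. That comparison is nevertheless tight up to a logarithm.

**Proposition 5.4.** For every $p\ge2$ there is a class $\mathcal F$ of $p$ functions with $\dim_K(\mathcal F)\le p(1+\log K)$ and the following property. Let $B=c+\sum_jg_j^2$, where $0\le c\le1/(2\lambda)$ and each $g_j$ lies in the span of $\mathcal F$. If $B\ge D_1^2$ everywhere, then $B(z)\ge p/(8\lambda)\ge(p/8)D_1^2(z)$ at some $z$.

Every nonnegative multiple of the variance of an ensemble in the span of $\mathcal F$ is such a sum of squares. So ensemble variance is not in general a constant-factor oracle. The next theorem shows that exploration does not need it to be one.

**Theorem 5.5 (Reward-free exploration).** Under Assumption 3.1, for every reward and every $\delta\in(0,1)$, with probability at least $1-\delta$, Repel-RFE has suboptimality

$$
O\Big(H\sqrt{\frac{d\iota}K}+\frac{H^2d^{5/2}\,\iota\log(8MKH/\delta)}K\Big).
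$$

**Corollary 5.6.** With $\tilde O(d\log M)$ members per stage, Repel-RFE returns an $\epsilon$-optimal policy after

$$
\tilde O\big(H^2d\log N/\epsilon^2+H^2d^{5/2}\log N\log M/\epsilon\big)
$$

episodes.

**Remark 5.7.** The leading term is that of Zhang et al. (2024, Corollary 5.2), with the maximum of the stagewise dimensions in place of their average. The advance is that it is attained by a sample variance, with no assumed oracle or bonus class. The quantity $\log M$ enters only the ensemble size and the lower-order term. To serve a finite family $\mathcal R$ of rewards simultaneously, replace $\delta$ by $\delta/|\mathcal R|$.

We now turn to ensembles without repulsion.

**Definition 5.8.** An *oblivious fit* from a finite class $\mathcal G$ is a minimizer of

$$
\mathcal L\big(g(z_1),\dots,g(z_{k-1})\big)+R(g)
$$

over $g\in\mathcal G$. The loss $\mathcal L$ is arbitrary and may depend on the whole history. The regularizer $R$ and the tie-breaking order are drawn before interaction begins. Infinite values are allowed if the minimum is finite. Each fit may have its own regularizer, and their joint law may be tailored to the class.

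An *oblivious explorer* computes $n$ such fits for stage 1 in each episode, each from $\mathcal C_1$ or $\mathrm{Diff}(\mathcal C_1)$. Whenever every fit is constant across the actions at the initial state, it chooses its first action uniformly.

The definition covers bootstrapping, perturbed targets, and regularization toward a random initialization. It also covers exact sampling from the posterior under any fixed prior, by adding Gumbel noise to $R$. Repel-RFE with uniform tie-breaking becomes an oblivious explorer if the repulsion step is deleted.

**Theorem 5.9 (Oblivious ensembles fail).** There is a constant $c>0$ such that the following holds for all $S\ge2$ and $K\ge1$. There are classes and nets on $S$ states and $S$ actions, with $H=2$ and

$$
d=O(\log^2S\cdot\log(eK)),\qquad N\le S(K+1)^2,\qquad M\le S^2,
$$

with the following property. If $nK^6\le cS/\log^2S$, then every oblivious explorer, followed by any planner, has suboptimality at least $1/8$ with probability at least $1/4$ for some reward and some deterministic MDP satisfying Assumption 3.1.

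**Remark 5.10.** By Theorem 5.5, Repel-RFE solves these instances to constant accuracy with $\mathrm{polylog}(S)$ members and episodes. Theorem 5.9 does not cover members outside the stated classes. Nor does it cover every gradient-trained network, whose implicit bias need not be a fixed regularizer.

## 6 Conclusion

Ensemble variance can replace the bonus oracle for every class of small generalized eluder dimension, at no cost in the leading term of the sample complexity. Random regularizers and resampled data do not suffice, whereas $O(d\log N)$ repulsion steps do.

These results are statistical, and we report no experiments. A direct implementation of Repel takes time polynomial in $N$ and $M$, and its search for a violating point requires confidence widths. Finding efficient versions for particular nonlinear classes remains open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
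- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Agarwal, Qian, Rakhlin, Zhang (2024). The non-linear F-design and applications to interactive learning. *ICML*.
- Ash, Zhang, Goel, Krishnamurthy, Kakade (2022). Anti-concentrated confidence bonuses for scalable exploration. *ICLR*.
- Burda, Edwards, Storkey, Klimov (2019). Exploration by random network distillation. *ICLR*.
- Cassel, Rosenberg (2026). Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Chen, Modi, Krishnamurthy, Jiang, Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Curi, Berkenkamp, Krause (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*.
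- D'Angelo, Fortuin (2021). Repulsive deep ensembles are Bayesian. *NeurIPS*.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hu, Chen, Huang (2023). Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*.
- Ishfaq et al. (2021). Randomized exploration for reinforcement learning with general value function approximation. *ICML*.
- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kong, Salakhutdinov, Wang, Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.
- Osband, Aslanides, Cassirer (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Pathak, Gandhi, Gupta (2019). Self-supervised exploration via disagreement. *ICML*.
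- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*.
- Wahab, Kumaraswamy, White (2026). Value bonuses using ensemble errors for exploration in reinforcement learning. arXiv:2602.12375.
- Wang, Salakhutdinov, Yang (2020). Reinforcement learning with general value function approximation. *NeurIPS*.
- Ye, Yang, Gu, Zhang (2023). Corruption-robust offline reinforcement learning with general function approximation. *NeurIPS*.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*
- Zhang, J., Zhang, W., Zhou, Gu (2024). Uncertainty-aware reward-free exploration with general function approximation. *ICML*. arXiv:2406.16255.

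## A Proof of Theorems in Section 5

### A.1 Additional Definitions and the Analysis of Repel

Fix a class $\mathcal C$ of $[0,1]$-valued functions with $\dim_K(\mathcal C)\le d$. A *scaled difference* is a function $t(f-f')$ with $t\in[0,1]$ and $f,f'\in\mathcal C$. The first lemma transposes the eluder condition: its sum runs over earlier functions at one point.

**Lemma A.1.** Suppose that scaled differences $\Delta_1,\dots,\Delta_m$ and points $x_1,\dots,x_m$ satisfy

$$
\Delta_j(x_j)^2>\eta^2+\sum_{i<j}\Delta_i(x_j)^2\qquad\text{for all }j.
$$

Then $m\le4d$.

Consider a run of Repel$(\mathcal G)$. Fix $g^*\in\mathcal G$ such that $g-g^*$ is a scaled difference for every $g\in\mathcal G$. Define

$$
L_k(g)=\sum_{i<k}\big(\ell_i(g)-\ell_i(g^*)\big),\quad Z_k=\mathbb E_{g\sim\rho_k}e^{\ell_k(g^*)-\ell_k(g)},\quad e_k=\mathbb E_{g\sim\rho_k}\frac{(g(z_k)-g^*(z_k))^2}{\sigma_k^2}.
$$

Call the run *regular* if, for all $k\le K+1$ and $g\in\mathcal G$,

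$$
L_k(g)\ge-\lambda\qquad\text{and}\qquad\sum_{i<k}(\log Z_i+e_i/9)\le\lambda.
$$

**Lemma A.2.** Let $\lambda\ge\log|\mathcal G|$. In a regular run, $g^*\in\mathcal G_k$ and $W_k\le b_k$ for all $k\le K$. At most $3\kappa\lambda$ repulsion steps are made, and

$$
\sum_kv_k(z_k)/\sigma_k^2\le54\lambda,\qquad\sum_kb_k^2(z_k)/\sigma_k^2\le55\kappa\lambda.
$$

**Proof of Theorem 5.1.** Choose $g^*\in\mathcal C$ within $1/K$ of $f^*$. For $g\in\mathcal C$, put $\Delta=g(z_k)-g^*(z_k)\in[-1,1]$. Then

$$
\ell_k(g^*)-\ell_k(g)\le\frac{2\Delta\xi_k-\Delta^2}{4\sigma_k^2}+\frac1{2K}.
$$

Conditionally on the past and on $(z_k,\sigma_k)$, sub-Gaussianity gives

$$
\mathbb E\,e^{\ell_k(g^*)-\ell_k(g)}\le e^{1/(2K)}e^{-\Delta^2/(8\sigma_k^2)}\le e^{1/(2K)}\Big(1-\frac{\Delta^2}{9\sigma_k^2}\Big),
$$

where we used $e^{-x/8}\le1-x/9$ on $[0,1]$. Averaging over $\rho_k$ gives $\mathbb EZ_k\le e^{1/(2K)-e_k/9}$.

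After multiplication by $e^{-(k-1)/(2K)}$, both $e^{-L_k(g)}$ and $\prod_{i<k}Z_ie^{e_i/9}$ are therefore nonnegative supermartingales starting at $1$. By Ville's inequality, the run is regular except with probability $(N+1)e^{1/2-\lambda}\le\delta$. Lemma A.2 gives all three claims, since $|\bar g_k-g^*|\le W_k$. ∎

**Proof of Theorem 5.3.** Take $g^*=0$. Then $L_k(g)=\|g\|_k^2/4\ge0$ and $Z_k\le1-e_k/9$, so every run is regular. Lemma A.2 gives the bound on the sum.

The class is symmetric under $g\mapsto-g$, and all updates preserve the symmetry of $\rho$. Hence $\bar g_k=0$ and

$$
\mathcal G_k=\{g\in\mathrm{Diff}(\mathcal F):\|g\|_k^2\le4\lambda\},\qquad W_k=\max_{g\in\mathcal G_k}|g|\le b_k.\tag{3}
$$

Let $g_0=f-f'$. For $k\le K+1$ we have $\|g_0\|_k^2\le K$, so repeated halving shows that

$$
\text{if }g_0\notin\mathcal G_k,\text{ then some }g=2^{-j}g_0\in\mathcal G_k\text{ has }\|g\|_k^2>\lambda.\tag{4}
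$$

If $g_0\in\mathcal G_k$, its ratio in (1) is at most $b_k^2(z)/\lambda$. Otherwise the ratio is at most $g(z)^2/\|g\|_k^2\le b_k^2(z)/\lambda$, with $g$ from (4). Thus $D_k^2\le\overline D_k^2$.

Conversely, every $g\in\mathcal G_k$ satisfies $g^2\le(\|g\|_k^2+\lambda)D_k^2\le5\lambda D_k^2$. So $v_k\le5\lambda D_k^2$, which gives the upper bound. ∎

### A.2 High Probability Events and Proof of Theorem 5.5

A second subscript $h$ refers to copy $h$ of Repel. Since $\lambda\ge\log(N^2K)$, Theorem 5.3 and its proof apply to each copy. We define $W_{K+1,h}=\max_{g\in\mathcal G_{K+1,h}}|g|$, so $W_{k,h}$ is nonincreasing for $k\le K+1$.

Let $\mathcal V_h$ contain all functions $\max_a\min\{1,f+4\hat b\}$, where $f\in\mathcal C_h$ and $\hat b$ is computed by (2) from $n$ members of $\mathrm{Diff}(\mathcal C_h)$. Let $\mathcal V_h^r$ contain all functions $\max_a\min\{1,r_h+f\}$ with $f\in\mathcal C_h$. Both classes equal $\{0\}$ for $h=H+1$. Put

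$$
X_{i,h}(g,V)=g(z_h^i)\big(V(s_{h+1}^i)-\mathbb P_hV(z_h^i)\big)/\sigma_{i,h}^2,
$$

$$
I_{i,h}(g,V)=\mathbf 1\big\{|g(z_h^i)|\le\sigma_{i,h}^2/\Lambda\ \text{ and }\ \mathbb P_hV(z_h^i)\le\gamma\sigma_{i,h}^2/\Lambda\big\}.
$$

Also put $\zeta_{k,0}=\mathbb E_\mu V_{k,1}-V_{k,1}(s_1^k)$, and $\zeta_{k,h}=\mathbb P_hV_{k,h+1}(z_h^k)-V_{k,h+1}(s_{h+1}^k)$ for $h\ge1$. Consider four events:

- $\mathcal E_1$: $b_{k,h}^2\le\hat b_{k,h}^2\le3b_{k,h}^2$ for all $k\le K$ and all $h$.
- $\mathcal E_2$: $\sum_{i<k}I_{i,h}(g,V)X_{i,h}(g,V)\le\frac18\|g\|_{k,h}^2+\iota$ for all $k\le K+1$, $h$, $g\in\mathrm{Diff}(\mathcal C_h)$ and $V\in\mathcal V_{h+1}$.
- $\mathcal E_3$: $\sum_{i\le K}X_{i,h}(g,V)\le\frac18\|g\|_{K+1,h}^2+3\iota$ for all $h$, $g\in\mathrm{Diff}(\mathcal C_h)$ and $V\in\mathcal V_{h+1}^r$.
- $\mathcal E_4$: $\sum_k\zeta_{k,h}\le\sqrt{K\iota}$ for $h=0,\dots,H-1$.

**Lemma A.3.** Each of the four events fails with probability at most $\delta/4$.

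Since $1/K\le\eta\le b_{k,h}$, on $\mathcal E_1$ we have

$$
W_{k',h}+1/K\le2b_{k,h}\le r_{k,h}\qquad\text{for all }k'\ge k.\tag{5}
$$

**Lemma A.4.** Let $k\le K+1$ and $V:\mathcal S\to[0,1]$. If $\sum_{i<k}X_{i,h}(g,V)\le\frac18\|g\|_{k,h}^2+3\iota$ for all $g\in\mathcal G_{k,h}$, then $|\mathrm{Fit}_{k,h}(V)-\mathbb P_hV|\le W_{k,h}+1/K$.

**Lemma A.5.** On $\mathcal E_1\cap\mathcal E_2$, for all $k$ and $h$,

$$
\min\{1,r_{k,h}+\mathbb P_hV_{k,h+1}\}\le Q_{k,h}\le\min\{1,3r_{k,h}+\mathbb P_hV_{k,h+1}\}.
$$

**Lemma A.6.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_4$, we have $\sum_k\mathbb E_\mu V_{k,1}=O(H\sqrt{\kappa\lambda K}+H^2\kappa\lambda\Lambda)$.

**Proof of Theorem 5.5 and Corollary 5.6.** Work on all four events and fix $k\le K$. By $\mathcal E_3$, Lemma A.4 and (5),

$$
|\mathrm{Fit}_{K+1,h}(\hat V_{h+1})-\mathbb P_h\hat V_{h+1}|\le r_{k,h}.
$$

Let $(Q,V)$ be either $(Q^*,V^*)$ or $(Q^{\hat\pi},V^{\hat\pi})$. In both cases $|\hat V_h-V_h|\le\max_a|\hat Q_h-Q_h|$. Suppose that $|\hat V_{h+1}-V_{h+1}|\le V_{k,h+1}$, which holds for $h=H$. Both $\hat Q_h$ and $Q_h$ lie in $[0,1]$, so Lemma A.5 gives

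$$
|\hat Q_h-Q_h|\le\min\{1,r_{k,h}+\mathbb P_hV_{k,h+1}\}\le Q_{k,h}.
$$

Hence $|\hat V_h-V_h|\le V_{k,h}$. By induction, $V_1^*-V_1^{\hat\pi}\le2V_{k,1}$.

Now average over $k$, apply Lemma A.6, and substitute $\Lambda=O(d^{3/2}\log(8MKH/\delta))$. The corollary follows by making each of the two terms at most $\epsilon/2$. ∎

### A.3 Proof of the Lower Bounds

A *chain* in a family $\mathcal T$ of subsets of $\mathcal Z$ is a sequence of pairs $(T_i,z_i)$ such that $z_i\in T_i\in\mathcal T$ and $z_j\notin T_i$ for $j<i$.

**Lemma A.7.** Suppose that $\mathcal T$ has no chain longer than $E$. Suppose also that whenever $f,f'\in\mathcal F$ differ at $z$, some $T\in\mathcal T$ contains $z$ and has $|f-f'|$ constant on it. Then $\dim_K(\mathcal F)\le E(1+\log K)$.

**Proof of Proposition 5.4.** Let the inputs be the subsets $z\subseteq[p]$, and let $f_i(z)=\mathbf 1\{i\in z\}$. Let $\mathcal T$ consist of the sets $\{z:f_i(z)\ne f_j(z)\}$. Each point of a chain strictly refines the partition of $[p]$ generated by the earlier points. So chains have length less than $p$, and Lemma A.7 bounds the dimension.

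Write $g_j=\sum_i\theta_{ji}f_i$ and $w=\sum_{i,j}\theta_{ji}^2$. We have $D_1^2\le1/\lambda$, with equality at singletons. Summing $B\ge D_1^2$ over the singletons gives $pc+w\ge p/\lambda$, so $w\ge p/(2\lambda)$. For a uniformly random subset $z$,

$$
\mathbb EB(z)\ge\sum_j\mathrm{Var}\,g_j(z)=w/4\ge p/(8\lambda).\qquad∎
$$

For Theorem 5.9, let $\mathcal S=\mathcal A=[S]$. Given a binary matrix $A$, define

$$
f_y(x,a)=A_{xy}\quad(y\ne x),\qquad f_x(x,a)=\mathbf 1\{a=1\}.
$$

Only $f_x$ distinguishes between the actions at state $x$. We identify all pairs $(x,a)$ with $a\ne1$ as a single point $u_x$, so there are $2S$ points.

A *cell* is a set $\{z:f_y(z)=b,\ f_{y'}(z)=b'\}$, and $y,y'$ are its *indices*. We allow $y=y'$ when $b=b'$.

**Lemma A.8.** For some $A$, the cells have no chain longer than $E=O(\log^2S)$.

**Proof of Theorem 5.9.** *The class.* Fix such an $A$ and let

$$
\mathcal F_1=\mathcal F_2=\{\phi\circ f_y:\ y\in[S],\ \phi:\{0,1\}\to[0,1]\}.
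$$

The difference of two members is constant on each cell formed from their indices, so Lemma A.7 gives the stated dimension. Restricting the values of $\phi$ to multiples of $1/K$ gives a net with the stated $N$ and $M$.

Every function in $\mathcal C_1\cup\mathrm{Diff}(\mathcal C_1)$ has the form $\psi(f_y,f_{y'})$ for one of $O(K^5)$ maps $\psi$. Fix one such representation for each function. Its *type at $x$* is $(\psi,f_y(u_x),f_{y'}(u_x))$.

*Few states are exposed.* Each of the $nK$ regularizers, with its tie-breaking rule, orders its class. Call $x$ *exposed* if, for some regularizer and some type, the first function of that type at $x$ has $x$ as an index.

Fix a regularizer and a type $(\psi,b,b')$. A function exposes at most two states. For each function that exposes a state, keep one such state. List these functions from last to first in the order as $g_1,g_2,\dots$, with kept states $x_1,x_2,\dots$.

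Let $T_i$ be the cell given by the indices of $g_i$ and the values $(b,b')$. Then $u_{x_i}\in T_i$. For $j<i$, the function $g_i$ precedes $g_j$, and $g_j$ is the first of its type at $x_j$. So $u_{x_j}\notin T_i$, and we have a chain.

At most $2E$ states are therefore exposed per regularizer and type, and $O(nK^6E)$ in total. For small $c$, both this total and $K$ are at most $S/4$. By averaging, some fixed $x$ is exposed with probability at most $1/4$.

*Two MDPs.* Both MDPs start at $x$. In the first, a stage-1 pair $z$ leads to state $1+f_x(z)$. In the second, every stage-1 pair leads to state $1$. Stage-2 transitions lead to state $1$ in both. Both MDPs satisfy Assumption 3.1. With shared randomness, their runs coincide until action $1$ is played at stage 1.

Until then, all stage-1 data lie at $u_x$. Functions of the same type have the same loss, so every fit is the first of its type. If $x$ is not exposed, every fit is constant across the actions at $x$, and the explorer acts uniformly. Thus action $1$ is ever played at stage 1 with probability at most $1/4+K/S\le1/2$.

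*The reward.* Let $r_1(s,a)=\frac14\mathbf 1\{a\ne1\}$ and $r_2(s,a)=\frac12\mathbf 1\{s=2\}$. A policy that starts with action $1$ with probability $\theta$ has suboptimality $(1-\theta)/4$ in the first MDP and $\theta/4$ in the second. With probability at least $1/2$, the two runs output the same policy, and its suboptimality is at least $1/8$ in one of the two MDPs. So one of them has failure probability at least $1/4$. ∎

## B Proof of Lemmas in Appendix A

**Proof of Lemma A.1.** It suffices to rule out $m=4d+1\le5d$. Put

$$
a_j=\Delta_j(x_j)^2\in(\eta^2,1],\qquad n_j=\lceil\lambda/a_j\rceil\le2\lambda/a_j,\qquad s_i=\sum_{j>i}\Delta_i(x_j)^2/a_j.
$$

Exchanging the order of summation and using the hypothesis gives $\sum_is_i\le m$.

List $n_m$ copies of $x_m$, then $n_{m-1}$ copies of $x_{m-1}$, and so on. The list has length at most $2\lambda m/\eta^2\le K$. Pad it at the end to length $K$, and use unit weights.

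At any copy of $x_i$, the sum of $\Delta_i^2$ over the earlier entries is at most

$$
\sum_{j>i}n_j\Delta_i(x_j)^2+(n_i-1)a_i\le2\lambda s_i+\lambda.
$$

Scaling a difference by $t\le1$ can only decrease its ratio in (1). So each copy of $x_i$ has $D^2\ge a_i/(2\lambda(1+s_i))$. Since $n_ia_i\ge\lambda$, Jensen's inequality gives

$$
d\ge\sum_{i\le m}\frac1{2(1+s_i)}\ge\frac m4>d,
$$

which is a contradiction. ∎

**Proof of Lemma A.2.** The first regularity condition keeps $g^*$ in every $\mathcal G_k$. It follows that $L_k(g)\le\lambda$ for all $g\in\mathcal G_k$.

*Step 1: no surviving function gains much from repulsion.* Let $J$ be the total number of repulsion steps. A step at $x$ multiplies $\rho(g)$ by $1+u(g)$, where $u(g)=(g(x)-\bar g(x))^2/W(x)^2$. It then divides by the normalizer $1+v(x)/W(x)^2\le e^{1/\kappa}$.

For $g\in\mathcal G_k$, let $\Gamma_k(g)\ge0$ be the sum of $\log(1+u(g))$ over the steps in rounds up to $k$. Let $\rho_{K+1}$ be the distribution after the last fit. Discarding functions only raises the probabilities of the survivors. Hence, for $k\le K+1$ and $g\in\mathcal G_k$,

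$$
0\ge\log\rho_k(g)\ge-\log|\mathcal G|-L_k(g)-\sum_{i<k}\log Z_i+\Gamma_k(g)-J/\kappa.
$$

By regularity,

$$
\Gamma_k(g)+\frac19\sum_{i<k}e_i\le3\lambda+J/\kappa.\tag{6}
$$

*Step 2: witnesses chosen in hindsight.* Start with an empty list and process the rounds in the order $k=K,\dots,1$. In round $k$, as long as some $g\in\mathcal G_k$ and some $x$ satisfy

$$
(g(x)-g^*(x))^2>\eta^2+\sum_{g'\text{ in the list}}(g'(x)-g^*(x))^2,
$$

append $g$ with tag $k$. By Lemma A.1, the final list $g_1,\dots,g_m$ has $m\le4d$. Let $\tau_i$ be the tag of $g_i$, so that $g_i\in\mathcal G_k$ for all $k\le\tau_i$. By construction,

$$
(g-g^*)^2\le\eta^2+\sum_{i:\tau_i\ge k}(g_i-g^*)^2\qquad\text{for all }k\le K,\ g\in\mathcal G_k.\tag{7}
$$

The list depends on the whole run. This is harmless, because (6) holds for all $k$ and $g$ at once.

*Step 3: every repulsion step helps the witnesses.* Consider a step at $x$ in round $k$, and let $c=\bar g(x)$ be the current mean. Apply (7) to the function attaining $W(x)$, and use $(a+b)^2\le2a^2+2b^2$ twice. This gives

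$$
W(x)^2\le2\eta^2+4\sum_{i:\tau_i\ge k}(g_i(x)-c)^2+(4m+2)(g^*(x)-c)^2.
$$

The step is taken only if $W(x)^2>4\eta^2$. Therefore

$$
\sum_{i:\tau_i\ge k}u(g_i)+(m+1)u(g^*)\ge\frac18.
$$

For nonnegative numbers, $\sum\log(1+u)\ge\log(1+\sum u)$. Also $\log(9/8)\ge1/9$. Summing over all steps and applying (6),

$$
\frac J9\le\sum_{i\le m}\Gamma_{\tau_i}(g_i)+(m+1)\Gamma_K(g^*)\le9d\Big(3\lambda+\frac J\kappa\Big)=27d\lambda+\frac J{18}.
$$

Thus $J\le486d\lambda=3\kappa\lambda$. The cap is never reached, so every loop ends with $W_k\le b_k$.

*Step 4: the cumulative variance.* Apply (6) with $g=g^*$ and $k=K+1$ to get $\sum_ke_k\le54\lambda$. We have $v_k(z_k)/\sigma_k^2\le e_k$. Consequently $\sum_kb_k^2(z_k)/\sigma_k^2\le54\kappa\lambda+4\eta^2K\le55\kappa\lambda$. ∎

**Proof of Lemma A.3.** *Event $\mathcal E_1$.* Fix $k$, $h$ and $z$, condition on the past, and drop the subscripts. The ratio $\hat b^2(z)/(2b^2(z))$ is the average, over all pairs of distinct draws, of

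$$
Y(g,g')=\frac{\kappa(g(z)-g'(z))^2/2+4\eta^2}{b^2(z)}.
$$

This variable has mean $1$. It lies in $[0,3\kappa]$, because $W\le b$.

The average over all pairs is a mixture of averages over $n/2$ disjoint pairs. By Jensen's inequality, the Chernoff bound for $n/2$ independent terms applies to it (Hoeffding, 1963). So it leaves $[1/2,3/2]$ with probability at most $2e^{-n/(72\kappa)}$. A union bound over the $MKH$ distinct triples gives $\delta/4$.

*Event $\mathcal E_2$.* Fix $h$, $g$ and $V$. The indicator $I_{i,h}$ is determined before $s_{h+1}^i$ is drawn. Hence $I_{i,h}X_{i,h}$ is a martingale difference bounded by $1/\Lambda$. Since $V^2\le V$, its conditional second moment is at most $(\gamma/\Lambda)\,g(z_h^i)^2/\sigma_{i,h}^2$.

Apply Lemma C.1 with $\theta=3n=\Lambda/(8\gamma)$ and $a=3n\iota$. For each $h$ there are at most $(N^2K)^{n+2}\le e^{(2n+4)\iota}$ pairs $(g,V)$. As $n\ge5$, the total failure probability is at most $He^{-\iota}\le\delta/4$.

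*Event $\mathcal E_3$.* The variable $X_{i,h}$ lies in a predictable interval of length $|g(z_h^i)|/\sigma_{i,h}^2\le|g(z_h^i)|/\sigma_{i,h}$. Apply Lemma C.1 with $\theta=1$ and $a=3\iota$, and take a union bound over at most $HN^3K$ triples.

*Event $\mathcal E_4$.* Each $\zeta_{k,h}$ lies in a predictable interval of length $1$. Apply Lemma C.1 with $\theta=4\sqrt{\iota/K}$ and $a=2\iota$, and take a union bound over $h$. ∎

**Proof of Lemma A.4.** By Assumption 3.1, some $\bar f\in\mathcal C_h$ is within $1/K$ of $\mathbb P_hV$. Put $g_0=\mathrm{Fit}_{k,h}(V)-\bar f$. Optimality of the fit gives

$$
\|g\|_{k,h}^2\le2\sum_{i<k}g(z_h^i)\big(V(s_{h+1}^i)-\bar f(z_h^i)\big)/\sigma_{i,h}^2
$$

for $g=g_0$, and hence for $g=tg_0$ with any $t\in[0,1]$.

If $g_0\notin\mathcal G_{k,h}$, take $g$ from (4). Then

$$
\|g\|_{k,h}^2\le2\sum_{i<k}X_{i,h}(g,V)+2\le\tfrac14\|g\|_{k,h}^2+6\iota+2.
$$

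Since $\iota\ge1$, this gives $\|g\|_{k,h}^2\le11\iota=\lambda$, contradicting (4). So $g_0\in\mathcal G_{k,h}$, and $|g_0|\le W_{k,h}$. ∎

**Proof of Lemma A.5.** The sampled bonuses need not decrease with $k$, but they cannot grow by much. For $i\le k$ we have $\hat v_{k,h}\le2W_{k,h}^2\le2b_{i,h}^2$. Hence $\hat b_{k,h}^2\le(4\kappa+2)b_{i,h}^2\le5\kappa\hat b_{i,h}^2$, and so

$$
3r_{k,h}\le\gamma r_{i,h}.\tag{8}
$$

We use induction on increasing $k$ and, within an episode, on decreasing $h$. Fix $i<k$ and a stage $h'>h$. If $V_{k,h'+1}\le\gamma V_{i,h'+1}$, then the induction hypothesis and (8) give

$$
Q_{k,h'}\le\min\{1,\gamma(r_{i,h'}+\mathbb P_{h'}V_{i,h'+1})\}\le\gamma Q_{i,h'}.
$$

Starting from stage $H+1$, we conclude that $V_{k,h+1}\le\gamma V_{i,h+1}$.

Now use the induction hypothesis at $(i,h)$. For every $g\in\mathcal G_{k,h}$,

$$
\mathbb P_hV_{k,h+1}(z_h^i)\le\gamma Q_{i,h}(z_h^i)\le\gamma\sigma_{i,h}^2/\Lambda,
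$$

$$
|g(z_h^i)|\le\min\{1,r_{i,h}(z_h^i)\}\le Q_{i,h}(z_h^i)\le\sigma_{i,h}^2/\Lambda.
$$

Thus $I_{i,h}(g,V_{k,h+1})=1$ for all $i<k$. By $\mathcal E_2$, Lemma A.4 and (5), we obtain $|\mathrm{Fit}_{k,h}(V_{k,h+1})-\mathbb P_hV_{k,h+1}|\le r_{k,h}$. The claim follows from the definition of $Q_{k,h}$. ∎

**Proof of Lemma A.6.** The exploration policy is greedy, so Lemma A.5 gives

$$
V_{k,h}(s_h^k)=Q_{k,h}(z_h^k)\le3r_{k,h}(z_h^k)+V_{k,h+1}(s_{h+1}^k)+\zeta_{k,h},
$$

where $\zeta_{k,H}=0$. Let $U=3\sum_{k,h}r_{k,h}(z_h^k)+H\sqrt{K\iota}$. Unrolling the recursion and using $\mathcal E_4$ shows that $\sum_k\mathbb E_\mu V_{k,1}\le U$. It also shows that $\sum_kQ_{k,h}(z_h^k)\le U$ for every $h$, so $\sum_k\sigma_{k,h}^2\le K+\Lambda U$.

By the Cauchy–Schwarz inequality and Theorem 5.3,

$$
\sum_kb_{k,h}(z_h^k)\le\sqrt{55\kappa\lambda(K+\Lambda U)}.
$$

On $\mathcal E_1$ we have $r_{k,h}\le2\sqrt3\,b_{k,h}$. Therefore $U\le a\sqrt{K+\Lambda U}$ with $a=78H\sqrt{\kappa\lambda}$. Solving gives $U\le2a\sqrt K+a^2\Lambda$. ∎

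**Proof of Lemma A.7.** We use the bucket argument of Russo and Van Roy (2013). Consider only the rounds with $D_k(z_k)>0$. Among the sets of $\mathcal T$ containing $z_k$, let $T_k$ contain the fewest earlier points, counted with multiplicity, and let $c_k$ be this count. The hypothesis and $\lambda\ge1$ give $D_k^2(z_k)\le1/(1+c_k)$.

Fix $c$ and distribute the rounds with $c_k\le c$, in order, among $c+1$ buckets. Put round $k$ in a bucket that holds no point of $T_k$. Each bucket is then a chain, so there are at most $(c+1)E$ such rounds. The $j$-th largest value of $1/(1+c_k)$ is therefore at most $E/j$. Summing over $j\le K$ proves the lemma. ∎

**Proof of Lemma A.8.** Let $t=1+\lceil11\log(2S)\rceil$, and let $A$ have independent uniform entries. We first show that the following holds with positive probability:

$(\ast)$ *Any $t$ cells with pairwise disjoint index sets leave fewer than $2t$ points uncovered.*

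Any $2t$ points include $t$ points at distinct states. Fix $t$ such points and the $t$ cells. For each point, at least $t-1$ of the cells do not have its state as an index. Each of those cells contains the point with probability at least $1/4$, and these events involve disjoint entries of $A$. So $(\ast)$ fails with probability at most $(2S)^{3t}(3/4)^{t(t-1)}<1$.

Fix an $A$ satisfying $(\ast)$. In a chain, the points are distinct and so are the cells. All cells after the first $2t$ miss the first $2t$ points. They therefore do not include $t$ cells with pairwise disjoint index sets.

If every cell of the chain has a single index, each index occurs at most twice. Such a chain has length less than $4t$.

In a general chain, take a maximal index-disjoint subfamily of the cells after the first $2t$. It has fewer than $2t$ indices, and each of those later cells uses one of them. So each later cell includes one of fewer than $4t$ conditions of the form $f_y=b$.

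Group these cells by that condition. All points of a group satisfy its condition, so the remaining conditions form a chain of single-index cells. Each group therefore has fewer than $4t$ members. The whole chain has length at most $2t+16t^2=O(\log^2S)$. ∎

## C Auxiliary Lemmas

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^a$ with probability at most $e^{-a}$. We use the following standard consequence.

**Lemma C.1.** Let $X_i$ be martingale differences and let $\theta,a>0$. Suppose that $\mathbb E[e^{\theta X_i}\mid\text{past}]\le e^{\theta w_i}$ with $w_i$ predictable. Then, with probability at least $1-e^{-a}$,

$$
\sum_{i<k}X_i\le\sum_{i<k}w_i+a/\theta\qquad\text{for all }k.
$$

If $\theta|X_i|\le1$, one may take $w_i=\theta\,\mathbb E[X_i^2\mid\text{past}]$, since $e^x\le1+x+x^2$ for $|x|\le1$. If $X_i$ lies in a predictable interval of length $c_i$, one may take $w_i=\theta c_i^2/8$, by Hoeffding's lemma.
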